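\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\theoremstyle{plain}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mylemma}[mydef]{Lemma}
\newtheorem{mycor}[mydef]{Corollary}
\theoremstyle{remark}
\newtheorem{myremark}[mydef]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Ergodic BSDEs for Random Walk Approximations\\ of Diffusions on the Torus with Typical Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

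\begin{abstract}
We study discrete time ergodic BSDEs whose forward process is the Euler scheme, driven by coin tosses or other finitely valued noise, for a diffusion on the torus with constant non-degenerate volatility. This chain is never ergodic in total variation, and for some drifts the ergodic constant does not exist. We prove that for every finite $r\geq2$, almost every $C^r$ drift (in the sense of prevalence) and every Lipschitz driver, the equation has a continuous Markovian solution, unique up to a constant, for all sufficiently small step sizes $h$. It converges to the continuous time solution at rate $\sqrt h$ in $L^2$. The main step is to show that, for such drifts, the scheme converges to the diffusion semigroup in operator norm on $L^2$. For this we adapt the trace method from the theory of random expander graphs. The last section applies these results to ergodic control.
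\end{abstract}

\section{Introducing Random Walk BSDEs}

\subsection{Introduction}

An Ergodic Backward Stochastic Differential Equation (EBSDE) asks for processes $Y,Z$ and a constant $\lambda$ such that
$$Y_T=Y_t-\int_t^T\big(f(X_s,Z_s)-\lambda\big)ds+\int_t^TZ_s^*dW_s,\qquad dX_t=b(X_t)dt+\sigma dW_t,$$
for all $t<T$. These equations describe control problems with a long run average cost. They are due to Fuhrman, Hu and Tessitore \cite{FHT}, and were developed by Debussche, Hu and Tessitore \cite{DHT}, Cohen and Hu \cite{CH}, and Hu, Madec and Richou \cite{HMR}, among others.

Allan and Cohen \cite{AC}, building on Cohen and Elliott \cite{CE}, solved the discrete time equation over a uniformly ergodic finite Markov chain. Their key estimate says that ergodicity survives, with uniform constants, when the transition probabilities are multiplied by bounded factors. They left open the extension to infinite state spaces, and the question of how far the discrete theory approximates the continuous one.

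The two questions meet in the most basic approximation.  Martingale representation in discrete time requires finitely valued noise, so one replaces $W$ by a random walk and considers
\begin{equation}\label{eq:scheme}
X_{n+1}=X_n+hb(X_n)+\sqrt h\,\sigma\xi_{n+1}.
\end{equation}
On finite horizons the resulting BSDEs are well understood; see Briand, Delyon and M\'emin \cite{BDM} and Briand, Geiss, Geiss and Labart \cite{BGGL}. Over long horizons the method of \cite{AC} breaks down. The state space is uncountable, but only countably many states can be reached from a given point, so no minorisation or splitting is possible.

The conclusion can fail too. On the circle $\Reals/\mathbb Z$, take $b=0$, $\sigma=1$, $\xi_n=\pm1$ and $h=k^{-2}$, with driver $f(x,z)=\sum_{j\geq1}2^{-j}\cos2\pi jx$. The chain started at $x$ stays in $x+k^{-1}\mathbb Z$. The average of $f$ over this set depends on $x$, so there is no ergodic constant for any $k$.

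We shall prove that such resonances are exceptional. We work on the torus, with $\sigma$ constant and of full rank. For each finite $r\geq2$ and almost every drift $b\in C^r$, in the sense made precise in Section 2.1, the following hold.
\begin{itemize}
\item At each time $t>0$, the transition operator of \eqref{eq:scheme} converges to that of the diffusion in operator norm on $L^2$ (Theorem \ref{thm:norm}).
\item For every $L$ and all small $h$, the chain mixes exponentially in $L^2$, uniformly over all measurable, time-dependent relative changes of size $L\sqrt h$ in its transition probabilities (Theorem \ref{thm:robust}).
\item For every Lipschitz driver and all small $h$, the discrete EBSDE has a continuous Markovian solution, unique up to a constant. It gives the large time behaviour of the finite horizon equation from every initial point (Theorem \ref{thm:ebsde}). The triple $(Y,Z,\lambda)$ converges to its continuous time counterpart at rate $\sqrt h$ in $L^2$ (Theorem \ref{thm:rate}).
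\end{itemize}
The drift need not be contractive, and the driver need not be convex or small.

Numerical methods for EBSDEs have been given by Gobet, Richou and Szpruch \cite{GRS} and by Broux-Quemerais et al.\ \cite{BKMS}. They use fixed point and random horizon representations of the continuous equation. The lattice approximations of Kushner and Dupuis \cite{KD} avoid our difficulty by replacing \eqref{eq:scheme} with a finite chain. For \eqref{eq:scheme} itself, Mattingly, Stuart and Tretyakov \cite{MST} show that all invariant measures are close to that of the diffusion, without deciding whether there is only one.

For random diffeomorphisms which preserve volume, or nearly do, spectral gaps and uniqueness results have recently been obtained under expansion hypotheses \cite{BLOR,DD,DDZ,BZ}. A spectral gap alone does not suffice for us. A change of measure of size $L$ can cost a factor $e^{L^2t/2}$ in $L^2$, so to treat every driver we need high frequencies to decay at a rate which tends to infinity as $h\to0$. The closest results of this kind which we know are the restricted spectral gaps of Bourgain and Yehudayoff \cite{BY} and Boutonnet, Ioana and Salehi Golsefidy \cite{BIS}. These concern algebraic elements of Lie groups and rest on sum-product estimates.

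Our argument, in Section 2, is different. A tiny local change of the drift alters the phase of a high frequency wave completely, so the scheme acts on such waves like a graph with random signs on its edges. We borrow from Broder and Shamir \cite{BS} the trace method, and from Bilu and Linial \cite{BL} and Mohanty, O'Donnell and Paredes \cite{MOP} the idea that random signs work well on a graph with few short cycles. The use of localised random perturbations to prove generic properties follows Tsujii \cite{Ts}. Section 3 derives the ergodicity estimates, Section 4 solves the EBSDE, and Section 5 treats ergodic control.

\subsection{Finite horizon BSDEs}

Let $\Tor=\Reals^d/\mathbb Z^d$, $d\geq1$, with the distance induced by the maximum norm. Let $\xi,\xi_1,\xi_2,\ldots$ be independent, identically distributed vectors in $\Reals^N$ which take exactly $N+1$ values and have mean zero and identity covariance. Let $\sigma$ be a $d\times N$ matrix of rank $d$. We write $^*$ for transposes and adjoints.

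\begin{myremark}
The variables $1,\xi^1,\ldots,\xi^N$ form an orthonormal basis of the functions of $\xi$. By choosing such a basis, any centred, finitely valued random vector in $\Reals^d$ with invertible covariance can be written as $\sigma\xi$. In particular, $d$ independent coin tosses are allowed.
\end{myremark}

Let $b\in C^2(\Tor;\Reals^d)$, and let $X^x_n$ solve \eqref{eq:scheme} with $X_0=x$. We always take $h$ small. For every outcome of the noise, $x\mapsto X_n^x$ is then a $C^2$ diffeomorphism with Jacobian between $e^{-Cnh}$ and $e^{Cnh}$. Its first two derivatives, and those of its inverse, are bounded in terms of $nh$ and $\|b\|_{C^2}$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Tor,dx)$ and $\|\cdot\|$ for the operator norm on $L^2$. Put $[v]=\|v-\int v\,dx\|_2$ and $\osc v=\sup v-\inf v$. Define
$$Pv(x)=\E\big[v(X_1^x)\big],\qquad\nabla_hv(x)=h^{-1/2}\,\E\big[v(X^x_1)\xi_1\big].$$
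Then $v(X_1^x)=Pv(x)+\sqrt h\,\nabla_hv(x)^*\xi_1$, which is the martingale representation.

\begin{mydef}
A function $f:\Tor\times\Reals^N\to\Reals$ is a \emph{Lipschitz driver}, with constants $L$ and $K$, if $|f(x,0)|\leq K$ and
$$|f(x,z)-f(x,z')|\leq L|z-z'|,\qquad|f(x,z)-f(x',z)|\leq K(1+|z|)|x-x'|.$$
\end{mydef}

Let $\TT v=Pv+hf(\cdot,\nabla_hv)$. By backward induction, the BSDE
\begin{equation}\label{eq:bsde}
Y_{k+1}=Y_k-hf(X_k,Z_k)+\sqrt h\,Z_k^*\xi_{k+1},\qquad Y_n=v(X_n),
\end{equation}
has the unique solution $Y_k=\TT^{n-k}v(X_k)$, $Z_k=\nabla_h\TT^{n-k-1}v(X_k)$.

The generator of the diffusion is $\LL=\frac12\tr(\sigma\sigma^*D^2)+b^*\nabla$. We use the following standard facts, for $t>0$. The kernel of $e^{t\LL}$ lies between two positive constants, which depend on the drift only through its supremum \cite{Ar}. We have $\|\nabla e^{t\LL}v\|_\infty\leq C_t\osc v$. By Donsker's theorem, $P^{\lfloor t/h\rfloor}v\to e^{t\LL}v$ pointwise for continuous $v$.

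\subsection{Changes of measure}

Fix $L>0$, and suppose that $L\sqrt h\,|\xi|\leq\frac12$. For an adapted process $\beta$ with $|\beta_k|\leq L$, put
$$\EE_n=\prod_{0\leq k<n}\big(1+\sqrt h\,\beta_k^*\xi_{k+1}\big).$$
Under the measure with density $\EE_n$, the conditional mean of $\xi_{k+1}$ is $\sqrt h\beta_k$. Using $(1+y)^{-1}\leq1-y+2y^2$ for $|y|\leq\frac12$, we have
\begin{equation}\label{eq:density}
\E\big[(\EE_n-1)^2\big]\leq e^{L^2nh}-1,\qquad\E\big[\EE_n^{-1}\big]\leq e^{2L^2nh}.
\end{equation}

\begin{mydef}
For a Borel function $\beta:\Tor\to\Reals^N$ with $|\beta|\leq L$, let $P^\beta$ be the Markov operator $P^\beta v=Pv+h\beta^*\nabla_hv$. Let $\mathcal Q_n$ be the set of all products $P^{\beta_1}\cdots P^{\beta_n}$ of such operators.
\end{mydef}

\begin{myremark}
Multiplying the probabilities of the values of $\xi$ by state-dependent factors in $[\gamma,\gamma^{-1}]$ gives an operator $P^\beta$, provided $\gamma^{-1}\leq1+L\sqrt h$. Thus these are the perturbations of \cite{AC}, at the diffusive scale. Likewise, $hf$ is $\gamma$-balanced in the sense of \cite{AC}, with $\gamma=1-O(\sqrt h)$.
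\end{myremark}

Write $F(x)=x+hb(x)$, $Uv=v\circ F$ and $T_yv=v(\cdot+y)$. Then $P=US$, where $S=\E[T_{\sqrt h\sigma\xi}]$. The energy removed by one step of noise is
\begin{equation}\label{eq:D}
\DD(v):=\|v\|_2^2-\|Sv\|_2^2=\tfrac12\,\E\big\|T_{\sqrt h\sigma(\xi_1-\xi_2)}v-v\big\|_2^2 .
\end{equation}

\begin{mylemma}\label{lem:basic}
For small $h$ the following hold.
\begin{enumerate}[(i)]
\item If $Q\in\mathcal Q_n$ and $nh\leq T$, then $\|Q\|\leq C$ and $\|Q-P^n\|\leq C\sqrt{nh}$, where $C$ depends on $b$, $L$ and $T$.
\item $h\|\nabla_hv\|_2^2\leq(1+Ch)\DD(v)$ and $\|P^\beta v\|_2^2\leq(1+Ch)\|v\|_2^2-\frac12\DD(v)$.
\item For bounded Borel $v,v'$, there is $Q\in\mathcal Q_n$ with $\TT^nv-\TT^nv'=Q(v-v')$. In particular, $\|\TT^nv\|_\infty\leq\|v\|_\infty+Knh$.
\end{enumerate}
\end{mylemma}

\begin{proof}
We have $Qv(x)=\E[\EE_nv(X_n^x)]$, so (i) follows from \eqref{eq:density}, the Cauchy--Schwarz inequality and the Jacobian bound. The first part of (ii) follows from $h|\nabla_hv|^2=U(S(v^2)-(Sv)^2)$. For the second, combine $\|Pv\|_2^2\leq(1+Ch)(\|v\|_2^2-\DD(v))$ with
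$$\|P^\beta v\|_2^2\leq(1+4L^2h)\|Pv\|_2^2+(\tfrac14+L^2h)\,h\|\nabla_hv\|_2^2.$$
For (iii), write $f(x,z)-f(x,z')=\beta^*(z-z')$ with $\beta$ parallel to $z-z'$, and iterate.
\end{proof}

\section{Non-resonant Drifts}

\subsection{Random perturbations of the drift}

\begin{mydef}
A drift $b\in C^2$ is \emph{non-resonant} if, for every $t>0$,
$$\lim_{h\to0}\big\|P^{\lfloor t/h\rfloor}-e^{t\LL}\big\|=0.$$
\end{mydef}

Fix an integer $r\geq2$, and a smooth function $\varphi$ supported in $(-1,1)^d$ and equal to $1$ on $[-\frac34,\frac34]^d$. For $\rho\in\{2^{-1},2^{-2},\ldots\}$, let $\mathbb G_\rho=\rho\mathbb Z^d/\mathbb Z^d$. The \emph{cell} of $q\in\mathbb G_\rho$ is $I_q=q+[-\rho/2,\rho/2)^d$. Given $b_0\in C^r$, set
\begin{equation}\label{eq:random}
b(x)=b_0(x)+\sum_\rho\rho^{r+1}\sum_{q\in\mathbb G_\rho}\zeta_{\rho,q}\,\varphi\Big(\frac{x-q}\rho\Big).
\end{equation}
Here the $\zeta_{\rho,q}$ are independent vectors in $\Reals^d$ with a common smooth density supported in the unit ball. We write $\mathbf P$ for their law, and call the family $(\zeta_{\rho,q})_q$ the \emph{layer} $\rho$. The series converges in $C^r$, with a deterministic bound. The drift is drawn once, and does not depend on $h$ or on time.

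\begin{mythm}\label{thm:norm}
For every integer $r\geq2$ and every $b_0\in C^r(\Tor;\Reals^d)$, the drift \eqref{eq:random} is non-resonant $\mathbf P$-almost surely.
\end{mythm}

This is our meaning of `almost every $C^r$ drift'. It is the notion of prevalence of Hunt, Sauer and Yorke \cite{HSY}.

The proof occupies the rest of this section. Its outline is as follows. If $P^kv$ loses little energy, then it is almost invariant under certain translations, both before and after the drift acts. The drift step may then be replaced by an average of its translates. We show that this average destroys high frequencies.

Let $\eta$ range over negative integer powers of $16$, and suppose that $\eta/16<h\leq\eta$. Fix a non-zero difference $u_0$ of two values of $\sigma\xi$, and put
$$u=\sqrt h\,u_0,\qquad\kappa=\frac1{100r},\qquad J=\lceil\eta^{-\kappa}\rceil .$$
By \eqref{eq:D},
\begin{equation}\label{eq:translate}
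\|T_{ju}v-v\|_2\leq C|j|\,\DD(v)^{1/2}\qquad(j\in\mathbb Z).
\end{equation}
In this section, constants depend only on $d$, $r$, $b_0$, $\varphi$, $\sigma$ and the laws of $\xi$ and $\zeta$. We always assume that $\eta$ is small in terms of these. In particular, $F$ and $F^{-1}$ are $2$-Lipschitz, and the points $ju$, $1\leq j\leq J$, are $|u|$-separated in $\Tor$.

\subsection{Separation of trajectories}

\begin{mydef}
For $1\leq j\leq J$, let $G_j(x)=F(x+ju)-ju$. A \emph{word} $(j_1,\ldots,j_l)$ acts on $\Tor$ by applying in turn either $G_{j_1},G_{j_2}^{-1},G_{j_3},\ldots$ or $G_{j_1}^{-1},G_{j_2},G_{j_3}^{-1},\ldots$. We call these the two \emph{types} of action. A word is \emph{reduced} if consecutive letters differ.
\end{mydef}

\begin{mylemma}\label{lem:sep}
There are an integer $B\geq2$ and events $\mathcal S_\eta$, with $\mathbf P(\mathcal S_\eta^c)\leq C\eta$, on which the following holds. Put $\delta_l=\eta^{B^l}$. For all $h\in(\eta/16,\eta]$, $l\geq1$ and $x,y\in\Tor$, and for each type, the reduced words of length $l$ which take $x$ to within $\delta_l$ of $y$ have at most six different first letters.
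\end{mylemma}

\begin{proof}
Let $R=3r+22$ and $B=4R^7$. Suppose that seven such words have different first letters. We shall show that three independent coincidences must then occur.

Each word moves $x$ in $l$ steps. A step from $z$ to $z'$ with letter $j$ is said to \emph{leave} $z+ju$ and to \emph{arrive} at $z'+ju$. One of these two points, the \emph{source}, is mapped by $F$ to the other, the \emph{target}.

\emph{Choice of scale.} Let $\rho_i=\eta^{l^2R^i}$ for $0\leq i\leq7l$, so that $\rho_{7l}\geq\delta_l$. Join two of the $7l$ sources when their distance is at most $10\rho_i$. The partition into connected components becomes finer as $i$ grows, so it is the same for some $i<7l$ and for $i+1$. Put $\rho=\rho_i$. The sources then fall into clusters of diameter at most $70l\rho^R$, at mutual distances greater than $10\rho$.

\emph{A graph with three cycles.} Take one edge for each cluster, with a source end and a target end. Give these ends the positions $s$ and $F(s)$, where $s$ is a chosen point of the cluster. Each step runs along the edge of its cluster. Form the vertices by the following identifications:
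\begin{itemize}
\item the end at which a step arrives, with the end which the next step of the same word leaves;
\item the seven ends which the first steps leave;
\item the ends at which the seven last steps arrive.
\end{itemize}
The resulting multigraph is connected. The positions of two directly identified ends differ by $ju$ for some $|j|\leq J$, up to an error $Cl\rho^R$.

In an identification of the first kind, both ends are sources or both are targets, because the signs alternate. Also $j\neq0$, because the word is reduced. As $|u|$ is much larger than $l\rho^R$, the two ends are distinct. For the same reason the seven initial ends are distinct. Hence the initial vertex has degree at least seven, and every vertex except possibly the final one has degree at least two. There are therefore at least two more edges than vertices, and a spanning tree omits at least three edges $e_1,e_2,e_3$.

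\emph{Reduction to finitely many events.} A \emph{route} is a composition of at most $7l$ maps $F^{\pm1}$, preceded, separated and followed by translations $ju$ with $|j|\leq15lJ$. There are at most $(ClJ)^{8l}\leq\eta^{-l^2}\leq\rho^{-1}$ routes. Two ends at one vertex are linked by at most $14l$ direct identifications. Following the spanning tree, we thus find six routes which take $x$ close to the six ends of $e_1,e_2,e_3$, and whose sources all lie close to clusters belonging to the tree.

Replace $(x,\sqrt h)$ by the nearest point of a fixed $\rho^R$-net, which has at most $C\rho^{-R(d+1)}$ points. All errors accumulated along a route are at most $Cl^3J2^{7l}\rho^R\leq\rho^{R-1}$. Let $s_k,s_k'$ be the endpoints of the routes leading to the source and target ends of $e_k$. Then, for some $q_1,q_2,q_3\in\mathbb G_\rho$ and for $k=1,2,3$:
\begin{enumerate}[(a)]
\item $s_k\in I_{q_k}$ and $|F(s_k)-s'_k|\leq\rho^{R-2}$;
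\item $s_k$ is at distance more than $9\rho$ from the other two points $s_{k'}$, and from every source used in the six routes.
\end{enumerate}

\emph{The probability.} Fix $l$, $i$, the net point, the routes and $q_1,q_2,q_3$. Condition on all coefficients except the three $\zeta_{\rho,q_k}$, and let $F_0$ be the map obtained by setting these three to zero. If (a) and (b) hold, then $F=F_0$ at every source used. Both maps are bijections, so $s_k$ and $s_k'$ can be computed using $F_0$, and are fixed by the conditioning. Moreover,
$$F(s_k)=F_0(s_k)+h\rho^{r+1}\zeta_{\rho,q_k}.$$
Hence (a) and (b) have probability at most $(C\rho^{R-r-3}/h)^{3d}\leq C\rho^{3d(R-r-4)}$. Summing over net points, routes and cells gives
$$C\rho^{\,3d(R-r-4)-R(d+1)-6-3d}\leq C\rho\leq C\eta^{l^2}.$$
Finally, sum over $i<7l$ and $l\geq1$, and let $\mathcal S_\eta$ be the event that none of these configurations occurs.
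\end{proof}

\begin{mycor}\label{cor:count}
On $\mathcal S_\eta$, let $1\leq l\leq m$ and $x,y\in\Tor$, and fix a type. There are at most $C^lJ^{3l/4}$ sequences $(j_1,\ldots,j_l)$ for which the word $(j_1,\ldots,j_{l-1})$ takes $x$ to within $\delta_m$ of $y-j_lu$.
\end{mycor}

\begin{proof}
For $l=1$ there is at most one, since $2\delta_m<|u|$. By Lemma \ref{lem:sep} and induction, at most $6^k$ reduced words of length $k\leq m$ take $x$ to within $\delta_m$ of a given point.

Deleting two equal adjacent letters does not change the action of a word. The words of length $k$ with a given reduced form are the walks of length $k$ between two given vertices of the $J$-regular tree. At least half the steps of such a walk go towards its endpoint, so there are at most $2^kJ^{k/2}$ of them. Allowing $J$ choices for $j_l$, we obtain at most $C^lJ^{1+(l-1)/2}$ sequences, and $1+(l-1)/2\leq3l/4$ for $l\geq2$.
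\end{proof}

\subsection{Moment bounds}

For dyadic $\Lambda\geq1$, let $\Delta_\Lambda$ be the orthogonal projection onto the Fourier modes $\theta\in\mathbb Z^d$ with $\Lambda\leq|\theta|<2\Lambda$. Write $\Lambda=\eta^{-\chi}$, and put $\chi_*=2(r+3)B$. We consider averages
$$A=\frac1J\sum_{j=1}^JT_{jw}\,W\,T_{-jw},$$
with different choices of the operator $W$ and the vector $w$ in two ranges of frequencies. In each range we also choose a duration $\tau$, a scale $\rho$ and an integer $m$.
\begin{itemize}
\item \emph{The high range}, $\chi\geq\chi_*$. Take $W=U$, $w=u$ and $\tau=h$. Let $m\geq1$ be the largest integer with $2(r+3)B^m\leq\chi$, and let $\rho=\delta_m^2$.
\item \emph{The middle range}, $\frac14\leq\chi<\chi_*$. Take $m=1$, let $\rho$ be the dyadic number in $(\eta^{3\kappa}/2,\eta^{3\kappa}]$, and put
$$w=\lceil\eta^{2\kappa-1/2}\rceil u,\quad M=\lceil\eta^{7\kappa-1}\rceil,\quad\tau=Mh,\quad Wv(x)=\E\big[v(X_M^x)\,\big|\,\Omega_0\big].$$
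Here $\Omega_0$ is the event that $\sqrt\eta\,|\sigma(\xi_1+\cdots+\xi_k)|\leq\rho/8$ for all $k\leq M$. By Kolmogorov's inequality it has probability at least $\frac12$. On $\Omega_0$, the path $X^x_0,\ldots,X^x_M$ stays within $\rho/4$ of $x$.
\end{itemize}
Within each range, $A$ does not depend on $\Lambda$. In both ranges $\|W\|\leq2$, $\rho^{-1}\leq\Lambda$, $J|w|\leq C\eta^\kappa$, and $\rho/|w|\to0$ uniformly as $\eta\to0$.

\begin{myprop}\label{prop:A}
Let $\epsilon=\kappa/(10\cdot6^d)$. Almost surely, for all sufficiently small $h$ and all dyadic $\Lambda\geq\eta^{-1/4}$, we have $\|\Delta_\Lambda A\|\leq3\eta^\epsilon$.
\end{myprop}

Let $\mathbf E_\rho$ denote integration over the layer $\rho$, the other layers being fixed. Put $\bar W=\mathbf E_\rho W$ and $\bar A=\mathbf E_\rho A$. We treat $\bar A$ and $A-\bar A$ separately.

\begin{mylemma}\label{lem:mean}
In both ranges, $\|\Delta_\Lambda\bar A\|\leq\eta^{1/8}$.
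\end{mylemma}

\begin{proof}
Fix a cell $I_q$, all coefficients other than $\zeta=\zeta_{\rho,q}$, and, in the middle range, a noise path in $\Omega_0$. For $x\in I_q$, the drift is evaluated only where the bump belonging to $q$ equals $1$. So $\zeta$ adds a constant to the drift, and the endpoint $F(x)$ or $X_M^x$ has the form $\Psi(x,c)$, with $c=\tau\rho^{r+1}\zeta$. The map $\Psi$ has bounded second derivatives, and $D_x\Psi$ and $D_c\Psi$ are both $I+O(\tau)$.

For smooth $v$, the gradient of $v\circ\Psi$ in $x$ is therefore its gradient in $c$, multiplied by a matrix bounded in $C^1$. We integrate by parts against the density of $\zeta$, square, integrate over $I_q$ and change variables. The images of the cells, taken over all values of the layer, have bounded overlap. Hence
$$\|\nabla\bar Wv\|_2\leq C(\tau\rho^{r+1})^{-1}\|v\|_2,\qquad\text{and so}\qquad\|\Delta_\Lambda\bar A\|\leq C(\Lambda\tau\rho^{r+1})^{-1}.$$
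In the high range, $\Lambda\geq\rho^{-(r+3)}$ and $\tau\geq\rho$, which gives the bound $C\rho$. In the middle range the bound is $C\eta^{1/4-(3r+10)\kappa}$.
\end{proof}

\begin{mylemma}\label{lem:fluct}
For fixed $h$ and $\Lambda$, in either range,
$$\mathbf P\big(\{\|\Delta_\Lambda(A-\bar A)\|>\eta^\epsilon\}\cap\mathcal S_\eta\big)\leq C\Lambda^{-10}.$$
\end{mylemma}

\begin{proof}
Fix the layers other than $\rho$. We may assume that some value of the layer $\rho$ completes them to a drift in $\mathcal S_\eta$. In the high range, let $\Phi$ be the map $F$ of one such drift. In the middle range, let $\Phi$ be the identity. Put $\Gamma_j(x)=\Phi(x+jw)-jw$, so that $\Gamma_j=G_j$ in the high range.

Let $H=(A-\bar A)(A-\bar A)^*$ and $\nu=\lceil(d+5)\chi/\epsilon\rceil$. By the choice of $m$,
\begin{equation}\label{eq:nu}
2\nu\leq C^m.
\end{equation}
Since $H\geq0$, Jensen's inequality gives $\|\Delta_\Lambda H\Delta_\Lambda\|^\nu\leq\tr(\Delta_\Lambda H^\nu\Delta_\Lambda)$. Therefore
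\begin{equation}\label{eq:trace}
\mathbf E_\rho\|\Delta_\Lambda(A-\bar A)\|^{2\nu}\leq C\Lambda^d\,\|\mathbf E_\rho H^\nu\|.
\end{equation}

\emph{Expansion.} Let $V_q=\mathbf 1_{I_q}(W-\bar W)$. This operator has norm at most $4$ and mean zero. Within the layer, it depends only on the $\zeta_{\rho,q'}$ with $|q'-q|\leq\rho$. Also, $V_qv$ depends only on the values of $v$ within $C\rho$ of $\Phi(q)$.

Now $H^\nu$ is $J^{-2\nu}$ times a sum over sequences $(j_i,q_i)_{1\leq i\leq2\nu}$ of products of $2\nu$ factors. The $i$th factor is $T_{j_iw}V_{q_i}T_{-j_iw}$ for odd $i$, and the adjoint of this operator for even $i$. Put
$$x_{i-1}=q_i-j_iw\quad(i\text{ odd}),\qquad x_{i-1}=\Phi(q_i)-j_iw\quad(i\text{ even}).$$
By considering supports, we see that the product vanishes unless
\begin{equation}\label{eq:pseudo}
\big|x_i-\Gamma_{j_i}^{\pm1}(x_{i-1})\big|\leq C\rho\qquad(1\leq i<2\nu),
\end{equation}
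where the sign is positive for odd $i$ and negative for even $i$. In particular, the earlier terms and $j_{i+1}$ leave at most $C$ choices for $q_{i+1}$. By independence, the expectation of the product also vanishes if some $q_i$ is further than $2\rho$ from all the others. We count the remaining sequences.

\emph{Returns.} Call $i$ a \emph{return} if $|q_i-q_{i'}|\leq2\rho$ for some $i'<i$. Times which are not returns have distinct cells, and each such cell lies within $2\rho$ of the cell of some return. A return accounts for at most $5^d$ of them. So there are at least $2\nu/6^d$ returns.

For each return $i$, choose such an $i'$, let $l=\min(i-i',m)$, and consider the interval of times $(i-l,i]$. Select the interval of the last return, then that of the last return not yet covered, and so on. The selected intervals are disjoint and cover all returns. Their total length is thus at least $2\nu/6^d$. There are at most $3^{2\nu}$ possible systems of intervals.

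\emph{Counting.} Fix such a system, and choose the sequence from left to right. There are $J\rho^{-d}$ choices for the first term, and at most $CJ$ for each later term outside the intervals.

Consider an interval $(i-l,i]$, the terms up to time $i-l$ being known. If $l<m$, then $i'=i-l$. If $l=m$, there are at most $C^l$ choices for $i'$, by \eqref{eq:nu}. In either case $q_{i'}$ is then known, so $x_{i-1}+j_iw$ lies within $C\rho$ of a known point $y$. By \eqref{eq:pseudo}, $x_{i-1}$ lies within $C2^l\rho$ of the image of a known point under the word $(j_{i-l+1},\ldots,j_{i-1})$.

In the high range $C2^m\rho\leq\delta_m$, so Corollary \ref{cor:count} leaves at most $C^lJ^{3l/4}$ choices for the letters in the interval. In the middle range $l=1$, and there is at most one choice, because $\rho$ is much smaller than $|w|$. The cells contribute a further factor $C^l$. Altogether,
$$\|\mathbf E_\rho H^\nu\|\leq\rho^{-d}\big(CJ^{-1/(4\cdot6^d)}\big)^{2\nu}\leq\Lambda^d\eta^{4\epsilon\nu}.$$
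By \eqref{eq:trace} and Markov's inequality, the conditional probability that the norm exceeds $\eta^\epsilon$ is at most $C\Lambda^{2d}\eta^{2\epsilon\nu}\leq C\Lambda^{-10}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:A}]
For fixed $\eta$, the operator $A$ is an average, with weights independent of $h$, of operators $v\mapsto v\circ G$. Each $G$ is a diffeomorphism which, with its inverse, is bounded in $C^2$, and $\|\partial_hG\|_{C^1}\leq C/\eta$. The adjoint of such an operator is $g\mapsto(g/\det DG)\circ G^{-1}$. Differentiating this in $h$, we see that $h\mapsto\Delta_\Lambda A$ is Lipschitz on $(\eta/16,\eta]$, with constant $C\Lambda/\eta$.

Apply Lemma \ref{lem:fluct} on a net of values of $h$ with mesh $\eta^2/\Lambda$, which has at most $C\Lambda^5$ points. The bounds $C\Lambda^{-5}$ are summable over $\eta$ and dyadic $\Lambda\geq\eta^{-1/4}$, and $\sum_\eta\mathbf P(\mathcal S_\eta^c)<\infty$. The Borel--Cantelli lemma and Lemma \ref{lem:mean} give the result.
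\end{proof}

\subsection{Convergence in operator norm}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Fix a drift satisfying Proposition \ref{prop:A}, and fix $t>0$. Constants may now depend on $t$. Let $\Pi$ be the projection onto all the frequencies in one of the two ranges, and let $A$ be the corresponding average.

The operator $A$ is uniformly bounded on $H^1$ and $H^{-1}$. Hence, for $\Lambda$ in the range,
$$\|\Delta_\Lambda A\Delta_{\Lambda'}\|\leq C\min(\eta^\epsilon,\Lambda/\Lambda',\Lambda'/\Lambda)\leq C\eta^{\epsilon/2}\min(\Lambda/\Lambda',\Lambda'/\Lambda)^{1/2},$$
where we count the constant functions as the band $\Lambda'=\frac12$. Schur's test gives
\begin{equation}\label{eq:PiA}
\|\Pi A\|\leq C\eta^{\epsilon/2}.
\end{equation}
For any $g,g'\in L^2$ we have
$$g'-T_{jw}WT_{-jw}g=(g'-T_{jw}g')+T_{jw}(g'-Wg)+T_{jw}W(g-T_{-jw}g).$$
By \eqref{eq:translate}, \eqref{eq:PiA} and $J|w|\leq C\eta^\kappa$, it follows that
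\begin{equation}\label{eq:key}
\|\Pi g'\|_2\leq C\eta^{\epsilon/2}\|g\|_2+\|g'-Wg\|_2+C\eta^\kappa\Big(\frac{\DD(g)+\DD(g')}h\Big)^{1/2}.
\end{equation}

Let $\|v\|_2=1$, $v_k=P^kv$ and $n=\lfloor t/h\rfloor$. By Lemma \ref{lem:basic}(ii), $\sum_{k\leq n}\DD(v_k)\leq C$. As $M\leq n/2$, there is a $k\in[M,n]$ with
$$\DD(v_k)+\DD(v_{k-1})+\DD(v_{k-M})+\frac1M\sum_{k-M\leq i<k}\DD(v_i)\leq Ch.$$
We apply \eqref{eq:key} with $g'=v_k$. In the high range, take $g=Sv_{k-1}$. Then $g'=Wg$ and $\DD(g)\leq\DD(v_{k-1})$. In the middle range, take $g=v_{k-M}$. Since $\Omega_0$ has probability at least $\frac12$, the martingale representation gives
\begin{align*}
\|g'-Wg\|_2^2&\leq2\int\Var g(X_M^x)\,dx=2h\sum_{0\leq i<M}\int\E\big|\nabla_hv_{k-i-1}(X_i^x)\big|^2dx\\
&\leq C\sum_{k-M\leq i<k}\DD(v_i)\leq CMh.
\end{align*}
Thus the part of $v_k$ with frequencies $|\theta|\geq\eta^{-1/4}$ is $o(1)$ in $L^2$, uniformly in $v$.

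For $|\theta|<\eta^{-1/4}$, the multiplier of $S$ satisfies $1-|\hat S(\theta)|^2\geq h|\theta|^2/C$, since $\sigma$ has rank $d$. As $\DD(v_k)\leq Ch$, the remaining part of $v_k$ is bounded in $H^1$. The operator $P^{n-k}$ is bounded on $L^2$ and on $H^1$. So $P^nv$ is also the sum of a function bounded in $H^1$ and a function which is $o(1)$ in $L^2$.

Let $\Pi_\ell$ project onto the modes $|\theta|\leq\ell$. Since $e^{t\LL}$ is compact, we have shown that
$$\lim_{\ell\to\infty}\limsup_{h\to0}\big\|(I-\Pi_\ell)(P^n-e^{t\LL})\big\|=0.$$
For each Fourier mode $e$, the functions $(P^n)^*e$ are bounded in $H^1$ and converge weakly to $(e^{t\LL})^*e$. They therefore converge in $L^2$. Hence $\|\Pi_\ell(P^n-e^{t\LL})\|\to0$ for every $\ell$, and the proof is complete.
\end{proof}

\section{Ergodicity of the Perturbed Chains}

From now on, $b$ is any fixed non-resonant drift. We also fix a finite $p\geq2$ with $p>d$, so that functions in $W^{1,p}$ are H\"older continuous. Constants and thresholds for $h$ may depend on $b$, $\sigma$, $p$ and the law of $\xi$.

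\begin{mylemma}\label{lem:sobolev}
For each $t>0$, as $h\to0$,
$$\big\|(P^{\lfloor t/h\rfloor}-e^{t\LL})v\big\|_{W^{1,p}}\leq o(1)\|\nabla v\|_p,\qquad\text{uniformly in }v\in W^{1,p}.$$
\end{mylemma}

\begin{proof}
The difference of the two operators tends to zero in norm on $L^2$, and is bounded on $L^\infty$. So it tends to zero in norm on $L^p$. It is uniformly bounded on $W^{2,p}$, since the flows of the scheme and of the diffusion have bounded derivatives up to order two. Complex interpolation between $L^p$ and $W^{2,p}$ gives $W^{1,p}$ \cite{BeL}. Finally, the difference vanishes on constants, so Poincar\'e's inequality applies.
\end{proof}

The next result takes the place of \cite[Theorem 3.5]{AC}. It also allows the perturbation to depend on time.

\begin{mythm}\label{thm:robust}
Let $b$ be non-resonant. For every $L$ there are $h_0,C,\alpha>0$ such that
$$[Qv]\leq Ce^{-\alpha nh}[v]\qquad\text{for all }h\leq h_0,\ n\geq0,\ Q\in\mathcal Q_n,\ v\in L^2.$$
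\end{mythm}

\begin{proof}
Let $n=\lfloor1/h\rfloor$ and $0<t<1$. Suppose that $Q$ belongs to $\mathcal Q_n$ or $\mathcal Q_{2n}$, and let $Q'$ be obtained by deleting its leftmost $\lfloor t/h\rfloor$ factors. By Lemma \ref{lem:basic}(i) and non-resonance,
\begin{equation}\label{eq:split}
\|Q-e^{t\LL}Q'\|\leq C\sqrt t+o(1),
\end{equation}
uniformly in $Q$, where $C$ does not depend on $t$.

Next, let $g$ range over a family of functions with $0\leq g\leq1$ and uniformly bounded gradients. Suppose that $\int g\,dx\geq\frac12$. By Lemma \ref{lem:sobolev} and the lower bound on the kernel of $e^\LL$, we have $P^ng\geq c_0$ for small $h$, where $c_0>0$ does not depend on the family. For $Q\in\mathcal Q_n$, the Cauchy--Schwarz inequality and \eqref{eq:density} give
$$Qg(x)\geq\frac{(P^ng(x))^2}{\E[\EE_n^{-1}]}\geq c:=c_0^2e^{-2L^2}.$$
If $\int g\,dx<\frac12$, the same applies to $1-g$. In either case,
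\begin{equation}\label{eq:doeblin}
\osc Qg\leq1-c.
\end{equation}

Define
\begin{align*}
a_k&=\limsup_{h\to0}\ \sup\big\{[Qv]:Q\in\mathcal Q_{2kn},\ \osc v\leq1\big\},\\
a_k'&=\limsup_{h\to0}\ \sup\big\{[Qv]:Q\in\mathcal Q_{2kn},\ [v]\leq1\big\}.
\end{align*}
Write an element of $\mathcal Q_{2(k+1)n}$ as $Q_0Q_1Q_2$, with $Q_1,Q_2\in\mathcal Q_n$, and let $0\leq v\leq1$. By \eqref{eq:split}, $Q_2v$ is within $C\sqrt t+o(1)$ of $g=e^{t\LL}Q_2'v$ in $L^2$. We have $0\leq g\leq1$ and $\|\nabla g\|_\infty\leq C_t$, so \eqref{eq:doeblin} applies to $Q_1g$. Hence $a_{k+1}\leq(1-c)a_k+C_k\sqrt t$. Letting $t\to0$, we obtain $a_k\leq(1-c)^k$.

Now fix $t$ so that the right side of \eqref{eq:split} is eventually at most $\frac12$. Apply \eqref{eq:split} to the rightmost $2n$ factors. Since $e^{t\LL}$ maps $L^2$ into $L^\infty$, we get $a'_{k+1}\leq\frac12a_k'+Ca_k$. Thus $a_k'\to0$.

For some fixed $k$ and all small $h$, every element of $\mathcal Q_{2kn}$ therefore contracts $[\,\cdot\,]$ by a factor $\frac12$. Iterating, and using Lemma \ref{lem:basic}(i) for the remaining factors, gives the result.
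\end{proof}

\begin{mycor}\label{cor:exist}
For $h\leq h_0$ and Borel $\beta$ with $|\beta|\leq L$, the operator $P^\beta$ has an invariant probability $\pi^\beta$ whose density has $L^2$ norm at most $C$. Moreover, $\|(P^\beta)^nv-\pi^\beta(v)\|_2\leq Ce^{-\alpha nh}\|v\|_2$.
\end{mycor}

\begin{proof}
Let $c_n=\int(P^\beta)^nv\,dx$. For $kh\leq1$,
$$|c_{n+k}-c_n|\leq\big\|(P^\beta)^k\big((P^\beta)^nv-c_n\big)\big\|_2\leq Ce^{-\alpha nh}\|v\|_2.$$
So $\pi^\beta(v)=\lim c_n$ defines a bounded, positive, invariant functional on $L^2$, with $\pi^\beta(1)=1$ and the stated rate of convergence.
\end{proof}

These estimates say nothing about sets of Lebesgue measure zero, and the chain started at a given point never leaves such a set. In the next section we pass to statements which hold at every point.

\section{Ergodic BSDEs}

The discrete EBSDE is
\begin{equation}\label{eq:ebsde}
Y_n=Y_k-h\sum_{k\leq i<n}\big(f(X_i,Z_i)-\lambda\big)+\sqrt h\sum_{k\leq i<n}Z_i^*\xi_{i+1},\qquad0\leq k<n.
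\end{equation}
The processes $Y_k=v(X_k)$ and $Z_k=\nabla_hv(X_k)$ solve it from every initial point precisely when
\begin{equation}\label{eq:cell}
\TT v=v+h\lambda\quad\text{everywhere on }\Tor.
\end{equation}

\begin{mylemma}\label{lem:gradient}
For each $L$ there are $t\in(0,1)$ and $h_0>0$ with the following property. Let $f$ be a Lipschitz driver with constants $L$ and $K$, let $h\leq h_0$, and let $v$ be Lipschitz. Then
$$\|\nabla\TT^{\lfloor t/h\rfloor}v\|_p\leq\tfrac34\|\nabla v\|_p+C(1+[v]),$$
and $\|\nabla\TT^nv\|_p\leq C(1+\|\nabla v\|_p)$ whenever $nh\leq1$. Here $C$ depends on $L$ and $K$.
\end{mylemma}

\begin{proof}
Since $\TT$ commutes with the addition of constants, we may assume that $\|v\|_\infty\leq\osc v$. Let $nh\leq1$. Let $(Y,Z)$ and $(Y',Z')$ solve \eqref{eq:bsde} for $X=X^x$ and $X'=X^{x'}$, with the same noise.

We have $|Y_k|\leq K+\osc v$, and
$$\E[Y_{k+1}^2]\geq\E\big[Y_k^2-2h|Y_k|(K+L|Z_k|)+h|Z_k|^2\big].$$
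Summing over $k$ gives $h\sum_k\E|Z_k|^2\leq C(1+\osc v)^2$.

Write $f(X_k,Z_k)-f(X_k',Z_k')=\beta_k^*(Z_k-Z_k')+g_k$, where $|\beta_k|\leq L$ and $|g_k|\leq C(1+|Z_k|)|x-x'|$. Changing measure,
$$Y_0-Y_0'=\E\Big[\EE_n\Big(v(X_n)-v(X_n')+h\sum_{k<n}g_k\Big)\Big].$$
Let $\psi=\TT^nv-P^nv$. By \eqref{eq:density} and the Cauchy--Schwarz inequality,
$$|\psi(x)-\psi(x')|\leq C_L\sqrt{nh}\,\big(\E|v(X_n)-v(X_n')|^2\big)^{1/2}+C(1+\osc v)|x-x'|,$$
where $C_L$ does not depend on $K$.

The function $\psi$, and the finitely many functions $x\mapsto v(X_n^x)$, are Lipschitz. At almost every $x$ we may therefore divide by $|x-x'|$ and let $x'\to x$. Taking $L^p$ norms, and using $p\geq2$ and the Jacobian bound, we find
$$\|\nabla\psi\|_p\leq C_L\sqrt{nh}\,\|\nabla v\|_p+C(1+\osc v).$$
As $\osc v\leq C\|\nabla v\|_p$, this proves the second assertion.

Choose $t$ with $C_L\sqrt t\leq\frac14$, and let $n=\lfloor t/h\rfloor$. By Lemma \ref{lem:sobolev}, we have $\|\nabla P^nv\|_p\leq\frac14\|\nabla v\|_p+C\osc v$ for small $h$. The Gagliardo--Nirenberg inequality states that
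\begin{equation}\label{eq:GN}
\osc v\leq C\|\nabla v\|_p^{\vartheta}\,[v]^{1-\vartheta}
\end{equation}
for some $\vartheta\in(0,1)$. The first assertion now follows from Young's inequality.
\end{proof}

\begin{mythm}\label{thm:ebsde}
Let $b$ be non-resonant, as almost every $C^r$ drift is. For every $L$ there are $h_0,\alpha>0$ such that the following hold for all $h\leq h_0$ and all Lipschitz drivers with constants $L$ and $K$, where $K$ is arbitrary.
\begin{enumerate}[(i)]
\item Equation \eqref{eq:cell} has a solution $(v_h,\lambda_h)$ with $v_h$ continuous and $\int v_h\,dx=0$. The norm $\|v_h\|_{W^{1,p}}$ is bounded uniformly in $h$.
\item Every continuous solution of \eqref{eq:cell} differs from $v_h$ by a constant. Every adapted solution of \eqref{eq:ebsde} with $Y$ bounded, from any initial point, has $\lambda=\lambda_h$.
\item For every Lipschitz $\phi$ there is a constant $c_{\phi,h}$ such that
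$$\sup_{x\in\Tor}\big|\TT^n\phi(x)-nh\lambda_h-v_h(x)-c_{\phi,h}\big|\leq Ce^{-\alpha nh},$$
where $C$ depends on $L$, $K$ and the Lipschitz constant of $\phi$, but not on $h$.
\end{enumerate}
\end{mythm}

\begin{proof}
Let $\phi_n=\TT^n\phi$. By Lemma \ref{lem:basic}(iii) and Theorem \ref{thm:robust}, for $kh\leq1$,
$$[\phi_{n+k}-\phi_n]\leq Ce^{-\alpha nh}[\phi_k-\phi]\leq Ce^{-\alpha nh}.$$
Thus $[\phi_n]$ is bounded uniformly in $n$ and $h$, and $\phi_n-\int\phi_n\,dx$ converges exponentially fast in $L^2$. By Lemma \ref{lem:gradient}, $\|\nabla\phi_n\|_p$ is also uniformly bounded. By \eqref{eq:GN}, the convergence is uniform, with exponent $(1-\vartheta)\alpha$, and the limit $v_h$ is bounded in $W^{1,p}$. The map $\TT$ is continuous for the uniform norm and commutes with the addition of constants. Hence $\TT v_h-v_h$ is a constant, which we call $h\lambda_h$. Taking $\phi=0$ proves (i).

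If $v'$ is another continuous solution, then $[v_h-v']=[\TT^nv_h-\TT^nv']\to0$, so $v_h-v'$ is constant. Now let $(Y,Z,\lambda)$ be any adapted solution with $Y$ bounded. Linearising the driver and changing measure gives
$$nh(\lambda-\lambda_h)=\E\big[\EE_n\big(Y_n-v_h(X_n)\big)\big]-\big(Y_0-v_h(X_0)\big).$$
The right side is bounded in $n$, so $\lambda=\lambda_h$. This proves (ii).

Finally, $w_n=\phi_n-nh\lambda_h-v_h$ satisfies $w_{n+1}=P^{\beta_n}w_n$ for suitable $\beta_n$. The intervals $[\inf w_n,\sup w_n]$ are therefore nested, and we have shown that their lengths decay exponentially. This proves (iii), after decreasing $\alpha$.
\end{proof}

We now compare with continuous time. There the solution is $Y_t=v(X_t)$, $Z_t=\sigma^*\nabla v(X_t)$, where
\begin{equation}\label{eq:pde}
\LL v+f(x,\sigma^*\nabla v)=\lambda,\qquad\int v\,dx=0.
\end{equation}
Existence and uniqueness for \eqref{eq:pde} are classical, by a vanishing discount argument using $W^{2,q}$ estimates and the strong maximum principle \cite[Chapter 9]{GT}. The solution lies in $W^{2,q}$ for all finite $q$. Then $f(\cdot,\sigma^*\nabla v)\in W^{1,q}$, and so $v\in W^{3,q}$.

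\begin{mythm}\label{thm:rate}
In the setting of Theorem \ref{thm:ebsde}, let $(v,\lambda)$ solve \eqref{eq:pde}. Then $v_h\to v$ uniformly, and
$$|\lambda_h-\lambda|+\|v_h-v\|_2+\|\nabla_hv_h-\sigma^*\nabla v\|_2\leq C\sqrt h.$$
\end{mythm}

\begin{proof}
Since $v\in H^3$, Taylor's formula with integral remainder gives
\begin{equation}\label{eq:consistent}
\|\nabla_hv-\sigma^*\nabla v\|_2\leq C\sqrt h,\qquad\|\TT v-v-h\lambda\|_2\leq Ch^{3/2}.
\end{equation}
By Theorem \ref{thm:robust}, $[\TT^{n+1}v-\TT^nv]\leq Ce^{-\alpha nh}h^{3/2}$. Summing over $n$, we see that $w=v_h-v$ satisfies $\|w\|_2\leq C\sqrt h$. Uniform convergence follows from \eqref{eq:GN}.

For $n=\lfloor1/h\rfloor$, Lemma \ref{lem:basic} and \eqref{eq:consistent} give
$$\|\TT^nv-v-nh\lambda\|_2\leq C\sqrt h,\qquad\|\TT^nv-v_h-nh\lambda_h\|_2\leq C\|w\|_2.$$
Hence $|\lambda_h-\lambda|\leq C\sqrt h$. It follows that $P^\beta w=w+e$ for some $\beta$, where $\|e\|_2\leq Ch^{3/2}$. By Lemma \ref{lem:basic}(ii),
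$$\tfrac12\DD(w)\leq(1+Ch)\|w\|_2^2-\|w+e\|_2^2\leq Ch\|w\|_2^2+2\|w\|_2\|e\|_2\leq Ch^2.$$
Thus $\|\nabla_hw\|_2\leq C\sqrt h$, and \eqref{eq:consistent} completes the proof.
\end{proof}

The nonlinear equation also excludes singular invariant measures for the perturbed chains, even when their transition probabilities are only measurable.

\begin{mycor}\label{cor:unique}
Let $b$ be non-resonant and $h\leq h_0(L)$. For every Borel $\beta$ with $|\beta|\leq L$, the measure $\pi^\beta$ is the only invariant probability of $P^\beta$.
\end{mycor}

\begin{proof}
Let $\mu$ be invariant, and let $g$ be Lipschitz. Solve \eqref{eq:cell} with the driver $g(x)+L|z|$. This is possible because $h_0$ does not depend on $K$. For a suitable Borel $\beta'$ with $|\beta'|\leq L$, we have everywhere
$$P^\beta v_h+hg\leq v_h+h\lambda_h=P^{\beta'}v_h+hg.$$
Integrate the inequality against $\mu$ and the equality against $\pi^{\beta'}$. This gives $\mu(g)\leq\lambda_h=\pi^{\beta'}(g)\leq C\|g\|_2$. So $\mu$ has a density in $L^2$. By Corollary \ref{cor:exist}, $\mu(g)=\mu((P^\beta)^ng)\to\pi^\beta(g)$.
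\end{proof}

\section{Optimal Ergodic Control}

Let $\mathcal U$ be a compact metric space. Let $c:\Tor\times\mathcal U\to\Reals$ and $\beta:\Tor\times\mathcal U\to\Reals^N$ be continuous, and Lipschitz in $x$ uniformly over $\mathcal U$. A control is an adapted $\mathcal U$-valued process $a$. It acts through the density $\EE_n$ with $\beta_k=\beta(X_k,a_k)$, and its cost is
$$\mathcal J_h(x,a)=\limsup_{n\to\infty}\frac1n\,\E\Big[\EE_n\sum_{k<n}c(X_k^x,a_k)\Big].$$
The Hamiltonian
\begin{equation}\label{eq:ham}
f(x,z)=\min_{a\in\mathcal U}\big\{c(x,a)+\beta(x,a)^*z\big\}
\end{equation}
is a Lipschitz driver. The constant $\lambda$ in \eqref{eq:pde} is the least long run average cost for the diffusion with drift $b+\sigma\beta(\cdot,a_t)$, by the usual verification argument \cite{FHT}.

\begin{mythm}
Let $b$ be non-resonant, and let $h$ be sufficiently small. Let $a_h(x)$ be a Borel minimiser in \eqref{eq:ham} at $z=\nabla_hv_h(x)$.
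\begin{enumerate}[(i)]
\item For every $x$ and every control $a$, we have $\mathcal J_h(x,a)\geq\lambda_h$. Equality holds for the feedback $a_h$.
\item The chain controlled by $a_h$ has exactly one invariant probability, which has a density in $L^2$.
\item When applied to the diffusion, the feedback $a_h$ has long run average cost at most $\lambda+C\sqrt h$.
\end{enumerate}
\end{mythm}

\begin{proof}
A Borel minimiser exists by compactness and continuity. As in \cite[Theorem 5.1]{AC}, equation \eqref{eq:cell} gives
$$v_h(x)+h\lambda_h\leq Pv_h(x)+h\beta(x,a)^*\nabla_hv_h(x)+hc(x,a)$$
for all $x$ and $a$, with equality at $a=a_h(x)$. Sum this along the controlled chain, take expectations and divide by $nh$. Since $v_h$ is bounded, (i) follows. Part (ii) follows from Corollaries \ref{cor:exist} and \ref{cor:unique}.

For (iii), write $z=\sigma^*\nabla v$ and $z_h=\nabla_hv_h$. Then
$$c(\cdot,a_h)+\beta(\cdot,a_h)^*z\leq f(\cdot,z)+2L|z-z_h|=\lambda-\LL v+2L|z-z_h|.$$
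The controlled diffusion has a bounded drift. It is therefore uniformly ergodic, and its invariant law $\mu$ has a density bounded independently of $h$. The function $\LL v+\beta(\cdot,a_h)^*z$ has $\mu$-integral zero. Hence the cost is at most $\lambda+C\|z-z_h\|_2$, and Theorem \ref{thm:rate} applies.
\end{proof}

\section{Conclusion}

For almost every $C^r$ drift on the torus, with constant non-degenerate volatility, the random walk scheme supports an ergodic BSDE theory for all Lipschitz drivers once the step is small. The estimates are uniform in the step size, and the solutions converge to those of the continuous equation. The part played by minorisation for finite chains is played here by convergence in operator norm.

Several questions remain. Our proof does not exhibit a non-resonant drift, and it gives no usable value of $h_0$ for a given drift. It requires $r$ to be finite, since the constant $B$ in Lemma \ref{lem:sep} grows with $r$. The example in the introduction shows that some drifts must be excluded, and it would be interesting to know which analytic drifts are resonant. We have also not treated state-dependent volatility, or dissipative dynamics on $\Reals^d$.

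\end{document}
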